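\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\p}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\reel}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{The efficiency--robustness frontier for clustered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the estimation of a regular M-functional from independent clusters of unequal sizes, when neither the intra-cluster correlation nor the number of outliers is known. For every convex model, we characterize up to constant factors the error bounds that a single estimator can satisfy simultaneously at high confidence. The answer is given by an explicit divergence depending on the cluster sizes, and it contains the minimax rate. Efficiency and robustness are compatible if the correlation is known. If it is not, the worst-case loss for a bounded score is $1+(Lm_1^2/N)^{1/3}$, where $N$ is the sample size, $m_1$ the largest cluster size and $e^{-L}$ the failure probability. We also give a model in which all weighted convex M-estimators miss the minimax rate by a power of $N$.
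\end{abstract}

\keywords{M-estimation, Clustered data, Contamination, Minimax rate, Adaptation}
\subjclass[2020]{62F35, 62G35, 62C20}
\maketitle

\section{Introduction}

Since \citet{Hu64}, a robust estimator has been judged by its accuracy on clean data and by its error under contamination. With clustered data the two criteria pull in opposite directions. Correlation calls for small weights in large clusters, and the observations of the small clusters then become very influential. \citet{NLO07} introduced such weights for the spatial median. \citet{EBG14} studied them for general M-estimators and found that the most efficient weights can lower the breakdown point from $50\%$ to $21\%$. They concluded that cluster weights cannot optimize both criteria. This leaves open whether the conflict comes from weighted M-estimators or from the data themselves. The breakdown point cannot settle the matter: projecting the efficient estimator on the unit ball around the unweighted one keeps the asymptotic variance of the first and the breakdown point of the second. One has to compare the sizes of the errors, over all estimators.

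For independent data, the theory of tests between convex hypotheses goes back to \citet{Hu65}, \citet{LC73} and \citet{Bi83}; see \citet{VPJ26} for recent results under contamination. \citet{DL91} showed that minimax rates for linear functionals are given by a Hellinger modulus, and \citet{JN09} and \citet{PW19} derived such results by convex duality. Moduli between two classes were used for adaptation by \citet{CL05}. \citet{LG17} and \citet{JOR22} gave examples where one cannot adapt at once to the contamination and to the smoothness or the scale. Closer to our setting, \citet{CFMT23} estimate a mean from uncontaminated clusters of unequal sizes, \citet{ABLY26} from contaminated batches of equal size, and \citet{CLC25} from independent data with unequal contamination rates. To our knowledge, even the minimax rate has not been determined when unequal sizes, correlation and outliers are all present.

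Our main result, Theorem~\ref{t31}, is a necessary and sufficient condition for a family of error bounds, indexed by the correlation and the number of outliers, to be met by one estimator. It holds in finite samples, for all regular M-functionals on convex models. We then compute the condition under moment assumptions and show that weighting can be polynomially suboptimal. Finally, for bounded scores such as those of the spatial median and of Huber's estimator, we find the cluster size at which the conflict becomes unavoidable, and its exact worst-case order. All results are up to constant factors, and we make no claim about computing time.

\section{The framework}

The sample $X$ consists of clusters $X_i=(X_{i1},\dotsc,X_{im_i})$, $i=1,\dotsc,n$, with entries in a standard Borel space. The sizes are non random, $m_1\ge\dotsb\ge m_n$, and $N=\sum_i m_i\ge3$. We write $Pf=\int f\,dP$.

\begin{defi}
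For $r\in[0,1]$, $\cM(P,r)$ is the set of laws of $X$ under which the clusters are independent, every $X_{ij}$ has law $P$, and
$$\operatorname{Cov}\big(f(X_{ij}),f(X_{ij'})\big)\le r\var_Pf$$
for all $i$, all $j\ne j'$ and all bounded measurable $f$.
\end{defi}

The dependence may vary from cluster to cluster, and $r=1$ leaves it arbitrary. By Gebelein's inequality, standard Gaussian vectors with cross-covariance $r\,\mathrm{Id}$ satisfy the condition with the same $r$.

The marginal $P$ belongs to a known model $\cP$. The target $\theta(P)$ is the minimizer over $\Theta\subset\reel^d$ of $M_P(a)=P\rho(\cdot,a)$. We denote by $\cV_k(X)$ the set of samples that differ from $X$ in at most $k$ of the $N$ entries. A \emph{scenario} is a pair $\alpha=(r,k)\in[0,1]\times\{0,\dotsc,N\}$. A confidence level $1-e^{-L}$ is fixed throughout, and estimators may depend on it.

\begin{defi}
Let $\cS$ be a set of scenarios. A function $E:\cS\to[0,\infty)$ is attainable if there is one estimator $\widehat\theta$ such that
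$$\p\Big(\sup_{Z\in\cV_k(X)}\big\Vert\widehat\theta(Z)-\theta(P)\big\Vert>E(r,k)\Big)\le e^{-L}$$
for all $(r,k)\in\cS$, all $P\in\cP$ and all laws in $\cM(P,r)$. The minimax error $R(\alpha)$ is the infimum of the values attainable when $\cS=\{\alpha\}$.
\end{defi}

Thus $E(\cdot,0)$ measures efficiency and $E(0,\cdot)$ measures robustness. We now define the quantities that govern them. For $P,Q\in\cP$, put $\mu=(P+Q)/2$ and write
$$dP=(1-u)\,d\mu,\qquad dQ=(1+u)\,d\mu,\qquad |u|\le1.$$
For a given $k$, set
$$s_i(r)=\min\{m_i,1/r\},\qquad \varphi_i^r(x)=\min\big\{s_i(r)x^2,\ Lm_i|x|/k\big\}.$$
A term with a zero denominator is omitted from a minimum.

\begin{defi}
Given two scenarios $\alpha,\beta$, let $r\le r'$ be their correlations in increasing order, and let $k$ be the larger of their numbers of outliers. Put
\begin{align*}
\Phi(x)&=\sum_{i=1}^n\Big(\varphi_i^{r'}(x)+\min\{\varphi_i^r(x),|x|\}\Big),\qquad D(P,Q)=\int\Phi(u)\,d\mu,\\
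I(P,Q)&=D(P,Q)+\sum_{i=1}^nG_i,\qquad G_i=\inf_{\gamma\ge0}\Big\{\gamma+\int_{u<-\gamma}\varphi_i^r(u)\,d\mu\Big\}.
\end{align*}
The modulus between $\alpha$ and $\beta$ is
$$\omega(\alpha,\beta)=\sup\big\{\norm{\theta(P)-\theta(Q)}:\ P,Q\in\cP,\ I(P,Q)\le L\big\}.$$
The modulus $\omega^+\ge\omega$ is defined in the same way with $D$ in place of $I$.
\end{defi}

These terms describe three ways in which the difference between $P$ and $Q$ can escape notice in cluster $i$. It may be lost in the noise of $s_i(r)$ effective observations, which gives $s_i(r)u^2$. It may be erased by outliers, which gives $Lm_i|u|/k$. Or it may be carried by a rare type of cluster that does not occur in the sample, so that the data look less correlated than they are. This gives the terms $|u|$ and $\gamma$.

\section{Nonasymptotic results}

\begin{ass}[A\ref{a31}]\label{a31}
There are $\lambda>0$ and $\Lambda\ge1$ such that:
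\begin{enumerate}[(a)]
\item $\cP$ is convex and dominated by a $\sigma$-finite measure $\nu$;
\item $\Theta$ is open, convex and bounded, and for each $P\in\cP$ the function $M_P$ is $C^2$ on $\Theta$, its Hessian has eigenvalues in $[\lambda,\Lambda\lambda]$, and it has a minimizer $\theta(P)\in\Theta$;
\item $L\ge3+d+\log\log N$ and $m_1\le c_0N/L$, where $c_0\in(0,1)$ is a small enough constant depending only on $\Lambda$.
\end{enumerate}
\end{ass}

Condition (b) concerns $M_P$, and $\rho$ itself need not be smooth. It holds with $\Lambda=1$ for a mean ranging in a bounded set. For $d\ge2$ it holds for the spatial median and Huber's functional when, for instance, $\cP$ consists of the laws with density below a given constant and mass at least $0.9$ in the unit ball. For independent data, the last part of (c) is the usual requirement $N\gtrsim L$.

\begin{theo}\label{t31}
Under A\ref{a31} there are $c,C>0$, depending only on $\Lambda$, such that the following holds for every set $\cS$ of scenarios and every $E:\cS\to[0,\infty)$.
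\begin{enumerate}[1)]
\item If $E$ is attainable, then $E(\alpha)+E(\beta)\ge c\,\omega(\alpha,\beta)$ for all $\alpha,\beta\in\cS$.
\item If $E(\alpha)+E(\beta)\ge\omega(\alpha,\beta)$ for all $\alpha,\beta\in\cS$, and $L\ge(\log N)^2$, then $CE$ is attainable.
\item Statement 2) holds without the condition $L\ge(\log N)^2$ if $\omega$ is replaced by $\omega^+$.
\end{enumerate}
\end{theo}

Parts 1) and 2) describe the whole frontier. All the consequences given below follow from 1) and 3), so they hold in the full range of A\ref{a31}(c).

\begin{proof}
We use three lemmas, proved in the appendix. In all of them $r\le r'$ and $k$ are the parameters of $D$ and $I$.

\begin{lem}\label{l31}
For $P,Q\in\cP$ and $0<\eta\le1$, the laws $P_\eta=(1-\eta u)\mu$ and $Q_\eta=(1+\eta u)\mu$ belong to $\cP$. They satisfy $I(P_\eta,Q_\eta)\le\eta I(P,Q)$, the same inequality for $D$, and
$\norm{\theta(P_\eta)-\theta(Q_\eta)}\ge(\eta/\Lambda)\norm{\theta(P)-\theta(Q)}$.
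\end{lem}

\begin{lem}\label{l32}
Let $L\ge3$, $m_1\le N/L$ and $I(P,Q)\le L/1000$. There is a pair of random samples $(X,Y)$ with exchangeable clusters, whose laws belong to $\cM(P,r)$ and $\cM(Q,r')$ respectively, such that $\p(Y\in\cV_k(X))>2e^{-L}$.
\end{lem}

\begin{lem}\label{l33}
For each $b\ge1$ there is $C_b>1$ with the following property. Let $L\ge3$ and $m_1\le N/(C_bL)$, and let $\cP_0,\cP_1\subset\cP$ be nonempty and convex. Suppose that
\begin{enumerate}[(i)]
\item either $D\ge C_bL$ on $\cP_0\times\cP_1$;
\item or $I\ge C_bL$ on $\cP_0\times\cP_1$, and $L\ge(\log N)^2$.
\end{enumerate}
Then there is a test which, with probability at least $1-e^{-bL}$, equals $0$ on all of $\cV_k(X)$ under any law in $\cM(P,r)$, $P\in\cP_0$, and equals $1$ on all of $\cV_k(X)$ under any law in $\cM(Q,r')$, $Q\in\cP_1$.
\end{lem}

Lemma~\ref{l31} with $\eta=\min\{1,L/I(P,Q)\}$ gives
\begin{equation}\label{e31}
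\norm{\theta(P)-\theta(Q)}\le\Lambda\max\{1,I(P,Q)/L\}\,\omega(\alpha,\beta),\qquad P,Q\in\cP,
\end{equation}
and likewise for $D$ and $\omega^+$.

1) Let $\alpha$ have the smaller correlation, and let $I(P,Q)\le L$. Apply Lemma~\ref{l32} to $P_\eta,Q_\eta$ with $\eta=1/1000$. With positive probability, the guarantee $E(\alpha)$ holds at $X$, the guarantee $E(\beta)$ holds at $Y$, and $Y\in\cV_k(X)$. One of the two scenarios allows $k$ outliers, so one of the two samples is covered by both guarantees. Hence
$$E(\alpha)+E(\beta)\ge\norm{\theta(P_\eta)-\theta(Q_\eta)}\ge(\eta/\Lambda)\norm{\theta(P)-\theta(Q)}.$$

2) We first reduce $\cS$. Round $\max\{r,1/N\}$ up to a power of two. Round each $k\ge1$ up to a power of two, or to $N$ if this is smaller. Rounding enlarges the scenarios and divides $I$ by at most $2$, so by \eqref{e31} it multiplies $\omega$ by at most $2\Lambda$. Assign to a rounded scenario $2\Lambda$ times the infimum of $E$ over the scenarios rounded to it. The hypothesis is preserved, so we may assume that $\cS$ has $O((\log N)^2)$ elements.

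Let $\Delta$ be the diameter of $\theta(\cP)$. We may assume $\Delta>0$. Since $I\le3N\le LN$, \eqref{e31} gives $\omega\ge\Delta/(\Lambda N)$. For each integer $j$ with $\Delta/(\Lambda N)\le2^j\le\Delta$, put $\varepsilon_j=2^j/(16\Lambda)$. Let $\mathcal N_j$ be a maximal $\varepsilon_j$-separated subset of $\theta(\cP)$, and $\pi_j$ a nearest point map onto it. For $a\in\mathcal N_j$, the set
$$\cP_{j,a}=\{P\in\cP:\norm{\nabla M_P(a)}\le\Lambda\lambda\varepsilon_j\}$$
is convex. It contains every $P$ with $\pi_j\theta(P)=a$, and all its members satisfy $\norm{\theta(P)-a}\le2^j/16$.

Call $(\alpha,a)$ and $(\beta,a')$ \emph{rivals at scale $j$} if $a,a'\in\mathcal N_j$ and
$$2^{j-1}\le\norm{a-a'}\le2^{j+2},\qquad 2^j\ge4\Lambda C_b\big(E(\alpha)+E(\beta)\big),$$
where $b$ is chosen below. Let $\alpha$ have the smaller correlation. For $P\in\cP_{j,a}$ and $Q\in\cP_{j,a'}$ we have $\norm{\theta(P)-\theta(Q)}\ge2^j/4\ge\Lambda C_b\,\omega(\alpha,\beta)$, so $I(P,Q)\ge C_bL$ by \eqref{e31}. For each unordered pair of rivals we run one test from Lemma~\ref{l33}, which designates a winner.

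For $x\in\theta(\cP)$, say that $(\alpha,x)$ is \emph{accepted} if $(\alpha,\pi_jx)$ beats all its rivals at every scale $j$. Any two accepted pairs $(\alpha,x)$, $(\beta,y)$ satisfy
\begin{equation}\label{e32}
\norm{x-y}\le8\Lambda C_b\big(E(\alpha)+E(\beta)\big).
\end{equation}
Otherwise their projections would be rivals at the scale given by $2^j\le\norm{x-y}<2^{j+1}$, and both would have won. Among the accepted pairs $(\beta,y)$ choose one with the smallest $E(\beta)$, and set $\widehat\theta=y$. If there is none, set $\widehat\theta=0$. This is a function of finitely many test outcomes, hence measurable.

Let $\alpha$ and $P$ be the true scenario and marginal. By a volume bound, the acceptance of $(\alpha,\theta(P))$ involves at most
$$\#\cS\,\big(1+\log_2(\Lambda N)\big)(1+128\Lambda)^d$$
tests. As $L\ge3+d+\log\log N$, this is at most $e^{(b-1)L}$ for some $b$ depending only on $\Lambda$. We take this $b$, and $c_0=1/C_b$. With probability at least $1-e^{-L}$, the pair $(\alpha,\theta(P))$ is then accepted for every $Z\in\cV_k(X)$. On this event \eqref{e32} gives $\Vert\widehat\theta(Z)-\theta(P)\Vert\le16\Lambda C_bE(\alpha)$.

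3) Repeat the proof of 2) with $D$, $\omega^+$ and case (i) of Lemma~\ref{l33}.
\end{proof}

The selection rule in this proof combines the tests on nets of \citet{Bi83} with the method of \citet{Le90}. The part specific to clustered data lies in Lemmas~\ref{l32} and~\ref{l33}.

\begin{cor}\label{c31}
Under A\ref{a31}, $R(\alpha)\asymp\omega(\alpha,\alpha)$ for every scenario. If $\cS$ is totally ordered for the coordinatewise order, then $CR$ is attainable on $\cS$. The constants depend only on $\Lambda$.
\end{cor}

\begin{proof}
Let $\alpha\le\beta=(r',k)$. The sum $\sum_i\int\varphi_i^{r'}(u)\,d\mu$ is at most the divergence $D$ of the pair $(\alpha,\beta)$. It is also at least one third of the divergence $I$ of the pair $(\beta,\beta)$. By \eqref{e31}, $\omega^+(\alpha,\beta)\le3\Lambda\,\omega(\beta,\beta)$. Both claims follow from parts 1) and 3) of Theorem~\ref{t31}.
\end{proof}

So when $r$ is known, one estimator is minimax optimal on clean data and for every number of outliers. When $k$ is known, one can adapt to $r$. Any conflict comes from incomparable scenarios.

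\section{Relative efficiency}

\subsection{Computation of the modulus}

In this section and the next, we suppose that $\nabla M_P(a)=P\psi(\cdot,a)$ for a score $\psi$. For $1<p\le\infty$, put
$$T_p(\alpha,\beta)=\sup_{0<x\le1}\ x\,\min\Big\{1,\frac{L}{\Phi(x)}\Big\}^{1-1/p}.$$
Let $\cP^{(p)}$ be the set of laws $P\ll\nu$ on $\reel^d$ with $\int|\langle v,x\rangle|^pdP(x)\le1$ for all unit vectors $v$. Here $\nu$ is Lebesgue measure plus counting measure on the rational points.

\begin{prop}\label{p41}
Suppose that A\ref{a31} holds.
\begin{enumerate}[1)]
\item If $\norm{\langle v,\psi(\cdot,a)\rangle}_{L^p(P)}\le B$ for all $P\in\cP$, $a\in\Theta$ and unit $v$, then $\omega^+\le4BT_p/\lambda$.
\item If $\theta(\cP)$ has diameter $\Delta$, then $\omega\ge\Delta T_\infty/(2\Lambda^2)$.
\item For the mean on $\cP^{(p)}$, $1<p<\infty$, one has $T_p/8\le\omega\le\omega^+\le4T_p$.
\end{enumerate}
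\end{prop}

\begin{proof}
1) Let $q$ be conjugate to $p$. By definition, $x^q\le T_p^q(1+\Phi(x)/L)$ on $[0,1]$. So $D(P,Q)\le L$ implies $\norm u_{L^q(\mu)}\le2T_p$. As $\mu\in\cP$, H\"older's inequality gives
$$\lambda\norm{\theta(P)-\theta(Q)}\le\norm{(Q-P)\psi(\cdot,\theta(P))}\le2B\norm u_{L^q(\mu)}.$$

2) Since $\Phi(x)/x$ is nondecreasing, $T_\infty$ is the largest $t\le1$ with $\Phi(t)\le L$. Apply Lemma~\ref{l31} to any $P,Q$ with $\eta=t=T_\infty$. The new pair has $|u|\le t$, so $D\le L$ and $G_i\le\min\{t,\varphi_i^r(t)\}$. Thus $I\le2L$, and \eqref{e31} concludes.

3) Here $\rho(x,a)=\norm a^2/2-\langle x,a\rangle$ and $\lambda=\Lambda=1$. The upper bound follows as in 1) from $\theta(Q)-\theta(P)=2\int x\,u(x)\,d\mu(x)$. For the lower bound, fix $x\in(0,1]$ and put $z=\min\{1,L/\Phi(x)\}/4$. Choose a rational point $y$ whose norm is between $(4z)^{-1/p}/2$ and $(4z)^{-1/p}$. Take
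$$\mu=(1-z)\delta_0+z\delta_y,\qquad u(y)=x,\qquad u(0)=-zx/(1-z).$$
Then $P,Q\in\cP^{(p)}$ and $|u(0)|\le2zx$. Hence $D\le3z\Phi(x)$ and $G_i\le2z\min\{x,\varphi_i^r(x)\}$, so $I\le2L$. The means differ by $2zx\norm y\ge x(4z)^{1-1/p}/4$, and \eqref{e31} concludes.
\end{proof}

\begin{rmk}
For $p=2$ the supremum is reached at $x=1$, because $\Phi(x)/x^2$ is nonincreasing. For the mean on $\cP^{(2)}$ we obtain
$$\omega(\alpha,\beta)\asymp R(r',k)\asymp1\wedge\Big(\sum_{i=1}^n\frac{m_i}{k+L(1+r'm_i)}\Big)^{-1/2}.$$
In particular, every attainable $E$ has $E(r,0)+E(0,k)\gtrsim R(r,k)$. The combined cost of correlation and outliers is paid in at least one scenario where only one of them is present.
\end{rmk}

\subsection{Weighted M-estimators}

A weighted convex M-estimator minimizes $\sum_{i,j}w_{ij}\widetilde\rho(Z_{ij},a)$ over $a$. The weights $w_{ij}\ge0$ are non random with sum $1$, and $\widetilde\rho(x,\cdot)$ is any finite convex function. Both may be tuned to the design, the model and the scenario. An error bound is understood to assert that minimizers exist and that they all satisfy it.

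\begin{theo}\label{t41}
Consider the mean on $\cP^{(4)}$ with $d=1$. For a large integer $z$, take $z^{12}$ clusters of size $z^4$ and $z^{14}$ clusters of size one. Let $\alpha=(1,z^6)$ and $L=\log N$. Then $R(\alpha)\le CL^{3/4}N^{-7/16}$, whereas no weighted convex M-estimator attains the error $cN^{-3/8}$. Here $c,C>0$ are absolute constants.
\end{theo}

\begin{proof}
We have $N\asymp z^{16}$ and
$$\Phi(x)\ge\min\{z^{14}x^2,z^8x\}+\min\{z^{12}x^2,z^{10}x\}.$$
The first term is at least $(z^7x)^{4/3}$ on $[z^{-7},z^{-4}]$, and so is the second on $[z^{-4},1]$. Therefore $T_4\le L^{3/4}z^{-7}$, which gives the bound on $R$.

Suppose that a weighted convex M-estimator attains $t=cz^{-6}$ with $c$ small. Put $f(x)=\widetilde\rho(x,-t)-\widetilde\rho(x,t)$ and $S(Z)=\sum w_{ij}f(Z_{ij})$. If $\theta(P)=\pm3t$, convexity shows that, with probability at least $0.99$, $S$ has the strict sign of $\theta(P)$ on all of $\cV_k(X)$.

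We first bound the cluster weights $W_i=\sum_jw_{ij}$. Let all members of cluster $i$ equal a random sign $\xi_i^\pm$ with mean $\pm3t$, coupled so that $\xi_i^-\le\xi_i^+$. Then $S$ is an affine function of $V^\pm=\sum W_i\xi_i^\pm$. So there is a constant $v$ with $V^-<v<V^+$ with probability at least $0.98$. As $\esp(V^+-V^-)=6t$, Markov's inequality gives $\p(|V^+-v|>600t)\le0.03$.

Let $U$ be the difference of two independent copies of $V^+$. Then $\p(|U|>1200t)\le0.06$. Moreover $\esp U^2\ge\sum W_i^2$ and $\esp U^4\le3(\esp U^2)^2$, so the Paley--Zygmund inequality gives $\p(U^2>\esp U^2/4)\ge3/16$. It follows that $\sum W_i^2\le(2400t)^2$. By the Cauchy--Schwarz inequality, the large clusters have total weight at most $2400c\le1/2$. Hence the $k=z^6$ heaviest singletons have total weight $\epsilon\ge z^{-8}/2$.

Now let $X^+$ have independent entries, equal to $z^2$ with probability $3cz^{-8}$ and to $0$ otherwise, and let $X^-=-X^+$. The marginals belong to $\cP^{(4)}$ and have means $\pm3t$. With probability at least $0.9$, the nonzero entries have total weight at most $30cz^{-8}<\epsilon$. In $X^+$, replace the $k$ heaviest singletons by a minimizer of $f$ on $\{0,\pm z^2\}$. In $X^-$, replace them by a maximizer. On that event the new samples satisfy $S(Z^+)\le S(Z^-)$. But $S(Z^-)<0<S(Z^+)$ with probability at least $0.98$, a contradiction.
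\end{proof}

The tests of Lemma~\ref{l33} escape this bound because the shape of their score, and not only its weight, changes with the cluster size.

\section{Efficiency versus breakdown}

We now suppose that $\psi$ is bounded and that $\theta$ is not constant on $\cP$. This covers the spatial median and Huber's functional. Constants may depend on $B,\lambda,\Lambda,\Delta$, but not on the design, the scenarios or $L$. Put $N(m)=\sum_i\min\{m_i,m\}$.

\begin{prop}\label{p51}
Under A\ref{a31}, both $\omega(\alpha,\beta)$ and $\omega^+(\alpha,\beta)$ are of order
\begin{equation}\label{e51}
1\wedge\min_{1\le m\le m_1}\bigg\{\sqrt{\frac{L(1+rm)}{N(m)}}+\frac k{N(m)}+\min\Big\{\sqrt{\frac{Lr'm}{N(m)}},\frac{Lm}{N(m)}\Big\}\bigg\}.
\end{equation}
\end{prop}

\begin{proof}
By Proposition~\ref{p41}, both are of the order of the largest $t\le1$ with $\Phi(t)\le L$. Put $r_t=\max\{r,\min\{t,r'\}\}$. Then
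$$\max\big\{\varphi_i^{r'}(t),\min\{\varphi_i^r(t),t\}\big\}=\varphi_i^{r_t}(t),$$
so $\Phi(t)$ is within a factor $2$ of $\sum_i\varphi_i^{r_t}(t)$. As $\Phi(t)/t$ is nondecreasing, it suffices to find when this sum is at least $L$.

With $x=\max\{L/t^2,k/t\}$ and $z=r_tL/t^2$, the condition reads $\sum_i\min\{m_i/x,1/z\}\ge1$. It holds if and only if $N(m)\ge\max\{x,mz\}$ for some $m\in[1,m_1]$. For necessity take $m=\min\{m_1,x/z\}$. For sufficiency, bound each term below by $\min\{m_i,m\}/N(m)$. Finally, with $y=Lm/N(m)$, the inequality $N(m)\ge\max\{x,mz\}$ is equivalent to
$$t\ge\max\Big\{\sqrt{L/N(m)},\ k/N(m),\ \sqrt{ry},\ \min\{y,\sqrt{r'y}\}\Big\}.\qedhere$$
\end{proof}

For $r=r'$ the last term of \eqref{e51} can be dropped, and we obtain $R(r,k)$. The two remaining terms correspond to the standard deviation and to the weight of the $k$ heaviest observations for the weights $w_{ij}\propto\min\{1,m/m_i\}$.

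Let $\Gamma$ be the infimum of the numbers $g$ such that $gR$ is attainable on the set of all scenarios. It is the factor that any estimator must lose, in efficiency or in robustness, against a statistician who knows the scenario.

\begin{theo}\label{t51}
Under A\ref{a31}, $\Gamma\lesssim1+(Lm_1^2/N)^{1/3}$. This order is reached by every design made of $n_2\ge L/c_0$ clusters of size $m_1$ and $\lceil n_2m_1/\kappa\rceil$ singletons, where $\kappa=(Lm_1/n_2)^{1/3}\ge1$.
\end{theo}

\begin{proof}
By Theorem~\ref{t31} and Proposition~\ref{p51},
$$\Gamma\asymp\sup_{\alpha,\beta}\frac{\omega(\alpha,\beta)}{R(\alpha)+R(\beta)}.$$
Comparable scenarios contribute a constant, by the proof of Corollary~\ref{c31}. So let $\alpha=(r,k)$ and $\beta=(r',k')$ with $r\le r'$ and $k\ge k'$. Let $t$ be the larger of the values of \eqref{e51} for $(\alpha,\alpha)$ and $(\beta,\beta)$, and let $m_\alpha,m_\beta$ be the corresponding minimizers. We may assume $t<1$.

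Since $m/N(m)$ is nondecreasing, the choice $m=m_\alpha$ in \eqref{e51} gives $\omega(\alpha,\beta)\lesssim t+Lm_1/N$. Since $k\le tN$ and $N(m_\beta)\ge L/t^2$, the choice $m=m_\beta$ gives $\omega(\alpha,\beta)\lesssim t+Nt^3/L$. The upper bound follows from
$$\min\Big\{\frac{Lm_1}{Nt},\frac{Nt^2}L\Big\}\le\Big(\frac{Lm_1}{Nt}\Big)^{2/3}\Big(\frac{Nt^2}L\Big)^{1/3}=\Big(\frac{Lm_1^2}N\Big)^{1/3}.$$

For the stated designs, $N\asymp n_2m_1$ and $\kappa\asymp(Lm_1^2/N)^{1/3}$. Take $k=\lceil Lm_1/\kappa\rceil$. The choices $m=1$ and $m=m_1$ give $R(1,0)+R(0,k)\lesssim L/(n_2\kappa)$. On the other hand $N(m)\le2n_2(k+Lm)/L$ for every $m$, so \eqref{e51} gives $\omega((0,k),(1,0))\gtrsim L/n_2$.
\end{proof}

\begin{rmk}
If $m_1\lesssim\sqrt{N/L}$, one estimator is optimal in all scenarios up to a constant, however unbalanced the design. Beyond this size the conflict observed by \citet{EBG14} can affect every estimator. In the extreme case $n_2\asymp L$, the proof gives $E(1,0)+E(0,k)\gtrsim1$ with $k/N\asymp m_1^{-1/3}$, although $R(1,0)$ and $R(0,k)$ are both $O(m_1^{-1/3})$. An estimator whose error tends to zero on clean, arbitrarily correlated clusters then has an error of order one under a vanishing proportion of outliers.
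\end{rmk}

\appendix
\section{Proof of the auxiliary results}

We write $I=\sum_iI_i$ and $D=\sum_iD_i$ for the decompositions over clusters. As functions of $m_i$, both $I_i$ and $D_i$ are nondecreasing, while $I_i/m_i$ and $D_i/m_i$ are nonincreasing.

\subsection{Proof of Lemma~\ref{l31}}
The laws $P_\eta,Q_\eta$ are mixtures of $P$ and $Q$ with midpoint $\mu$. The bounds on $D$ and $I$ follow from $\varphi_i^r(\eta x)\le\eta\varphi_i^r(x)$, on replacing $\gamma$ by $\eta\gamma$ in $G_i$.

Let $a=\theta(\mu)$ and $v=\nabla M_Q(a)$. Then $\nabla M_{Q_\eta}(a)=\eta v=-\nabla M_{P_\eta}(a)$. By Taylor's formula,
$$\theta(P_\eta)-\theta(Q_\eta)=\eta(H_1^{-1}+H_2^{-1})v,$$
where $H_1,H_2$ are averages of Hessians along segments. The norm of this vector lies between $2\eta\norm v/(\Lambda\lambda)$ and $2\eta\norm v/\lambda$. Comparing with $\eta=1$ gives the result.

\subsection{Proof of Lemma~\ref{l32}}
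We may assume $P\ne Q$. The use of a rare mixture component below follows an idea of \citet{BS56}.

\emph{Splitting the sample space.} Fix a cluster and drop its index. Put $s=s(r)$ and $\gamma=I_i>0$. By monotonicity, $\gamma\le m_1I/N\le1/1000$. The infimum defining $G_i$ is reached, by lower semicontinuity, at some $\gamma_0\le\gamma$. Let
$$H=\{\varphi^{r'}(u)<\varphi^r(u)\}\cap\big(\{-\gamma_0\le u<0\}\cup\{0<u<\varphi^r(u)\}\big).$$
On $H$ we have $u\ge-\gamma$ and $\varphi^{r'}(u)=u^2/r'$. Outside $H$, either $\varphi^r(u)=\varphi^{r'}(u)$, or $\varphi^r(u)\le u$, or $u<-\gamma_0$. So $\int_{H^c}\varphi^r(u)\,d\mu\le\gamma$. Split $H^c$ into the set $V$ where $\varphi^r(u)=su^2$ and the rest $F$. Then
\begin{gather*}
\int_Hu_+\,d\mu\le\gamma,\qquad\int_Hu^2d\mu\le r'\gamma,\\
\int_Vu^2d\mu\le\frac\gamma s,\qquad\int_F|u|\,d\mu\le\frac{k\gamma}{Lm}.
\end{gather*}
If $F$ is not empty, then $k>0$ and $m/s<k/L$, because $Lm|u|/k<su^2$ on $F$.

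\emph{Two intermediate laws.} Let $p_1=1+u$ on $F$ and $p_1=1-u$ elsewhere. Let $q_1=1-u$ on $H$ and $q_1=1+u$ elsewhere. Denote their $\mu$-integrals by $z_1,z_2$. We have $z_2\ge1-2\gamma$. The two functions differ only on $V$, so
$$h^2:=\int(\sqrt{p_1}-\sqrt{q_1})^2d\mu\le2\int_Vu^2d\mu\le2\gamma/s.$$
In particular $z_1>0$. Put $P'=p_1\mu/z_1$ and $Q'=q_1\mu/z_2$. Then
\begin{equation}\label{ea1}
\mathrm{TV}(P,P')\le2\int_F|u|\,d\mu\le\frac{2k\gamma}{Lm},
\end{equation}
and, since $2\sqrt{z_1z_2}\le z_1+z_2$,
\begin{equation}\label{ea2}
\int\sqrt{dP'dQ'}=\frac{z_1+z_2-h^2}{2\sqrt{z_1z_2}}\ge1-\frac{h^2}{z_1+z_2}\ge1-\frac{3\gamma}s.
\end{equation}
Furthermore,
$$\frac{dQ'}{dQ}\le\frac{1+\gamma}{(1-\gamma)(1-2\gamma)}\le\frac1{1-4\gamma},\qquad
\chi^2(Q'\Vert Q)\le\frac1{z_2^2}\int_H\frac{4u^2}{1+u}\,d\mu\le5r'\gamma.$$
So with $\pi=10\gamma$ we can write $Q=(1-\pi)Q'+\pi Q''$ for a probability measure $Q''$. Let $\widetilde Q$ be the random measure equal to $Q''$ with probability $\pi$ and to $Q'$ otherwise. For bounded $f$, the Cauchy--Schwarz inequality gives
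\begin{equation}\label{ea3}
\var(\widetilde Qf)=\frac{1-\pi}\pi(Q'f-Qf)^2\le\frac{r'}2\var_Qf.
\end{equation}

\emph{The samples.} Let $\sigma=\min\{m,\lceil2/r\rceil\}$, so that $s\le\sigma\le3s$. Partition the $m$ positions uniformly at random into $\sigma$ blocks whose sizes differ by at most one. Each block has at most $2m/s$ positions. Two given positions share a block with probability $\varpi$, which is $0$ if $\sigma=m$ and at most $1/\sigma$ otherwise. Thus $\varpi\le r/2$.

All positions in a block receive the same value, and the values are drawn independently of the partition. For $X_i$ the block values are i.i.d.\ with law $P$, and for $X_i'$ they are i.i.d.\ with law $P'$. For $Y_i$ they are i.i.d.\ with law $\widetilde Q$, conditionally on $\widetilde Q$. Within each sample, different clusters are independent.

These clusters are exchangeable. The covariance of $f$ at two positions is $\varpi\var_Pf$ for $X_i$, and $\varpi\var_Qf+(1-\varpi)\var(\widetilde Qf)$ for $Y_i$. By \eqref{ea3}, the laws of $X$ and $Y$ belong to $\cM(P,r)$ and $\cM(Q,r')$.

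\emph{The coupling.} Use the same partitions for the three samples. By \eqref{ea2}, the Hellinger affinity between the block values of $X_i'$ and those of $Y_i$ is at least
$$\sqrt{1-10\gamma}\,(1-3\gamma/s)^\sigma\ge e^{-20\gamma}.$$
Affinities multiply over clusters, and two laws with affinity $a$ can be coupled to agree with probability at least $a^2/2$. So we can arrange $\p(X'=Y)\ge e^{-40I}/2$.

Couple the block values of $X$ and $X'$ optimally and independently. Let $W$ count the positions where $X$ and $X'$ differ. If $k=0$, then $W=0$. Otherwise $LW/k$ is a sum of independent variables with values in $[0,2]$, since only clusters with $F\ne\emptyset$ contribute. Its mean is at most $2I$ by \eqref{ea1}. Hence $\esp e^{LW/k}\le e^{7I}$ and $\p(W>k)\le e^{7I-L}$. Gluing the two couplings along $X'$, we obtain for $L\ge3$
$$\p(Y\in\cV_k(X))\ge\tfrac12e^{-0.04L}-e^{-0.99L}>2e^{-L}.$$

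\subsection{Proof of Lemma~\ref{l33}}
We use the minimax theorem of \citet{Fa53}, in the manner of \citet{JN09} and \citet{PW19}. It states that $\max_x\inf_y\Psi=\inf_y\max_x\Psi$ if $x$ ranges over a compact convex Hausdorff set, $y$ ranges over a convex set, and $\Psi$ is concave and upper semicontinuous in $x$ and convex in $y$.

We also need a one-sided variant of the inequality of \citet{HJ74}. It limits how far rare clusters can raise the mean of a sum that is concentrated.

\begin{lem}\label{la1}
Let $\xi_1,\dotsc,\xi_n$ be independent and bounded, with $\xi_i\le\esp\xi_i+\zeta$ almost surely. If $\p(|\sum\xi_i-y|\le w)\ge5/6$, then $\esp\sum\xi_i\le y+10w+2\zeta$.
\end{lem}

\begin{proof}
Conditioning on the later variables, we find numbers $y_j$, with $y_0=0$ and $y_n=y$, such that $W_j=\xi_1+\dotsb+\xi_j-y_j$ satisfies $\p(|W_j|>w)\le1/6$. So $\p(|W_l-W_j|>2w)\le1/3$ for all $j,l$. An increment $W_j-W_{j-1}$ is thus at most $2w$ with probability at least $2/3$, and its essential supremum exceeds its mean by at most $\zeta$. Hence it is at most $2w+2\zeta$ almost surely. Decomposing according to the first passage time gives
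$$\tfrac23\,\p\big(\max_{l>j}(W_l-W_j)>4w\big)\le\p(W_n-W_j>2w)\le\tfrac13.$$
Start at time $0$, and restart whenever $W$ has risen by more than $4w$ since the last start. The number $A$ of restarts satisfies $\p(A\ge a)\le2^{-a}$, so $\esp A\le1$. Finally $W_n\le A(6w+2\zeta)+4w$.
\end{proof}

\emph{Step 1: groups with a common design.} Let $K'=\lceil600(b+C_1)L\rceil$ and $K=2K'$, where $C_1$ is an absolute constant given in Step~3. For each multiple $i\le n$ of $K$, deal the clusters $i-K+1,\dotsc,i$ to $K$ groups, one to each. Keep only their first $2^{\lfloor\log_2m_i\rfloor}$ entries, and discard all other observations. The groups are independent and have the same cluster sizes.

If $C_b$ is large, then $\sum_{i\ge K}m_i\ge N/2$. By monotonicity,
$$K\sum_{K\mid i}I_i\ge\sum_{i\ge K}I_i\ge I/2.$$
Rounding the sizes loses at most a factor $2$. So the divergence computed for the design of one group is at least $I/(4K)$, and likewise for $D$. From now on $i$, $m_i$, $s_i$, $\varphi_i$ and $G_i$ refer to this design. It has $J\le1+\log_2N$ distinct sizes.

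\emph{Step 2: scores.} Put $\ell_i=\min\{m_i,Lm_i/k\}$. Consider families $(g_i,h_i)$ in $L^\infty(\nu)$ that depend on $i$ only through $m_i$ and satisfy $|g_i|\le2\ell_i$ and $|h_i|\le\ell_i$. In case (i) we also require $|g_i|\le1$. These families form a weak-$*$ compact convex set. We use versions for which the bounds hold everywhere. Put $f_i=g_i+h_i$ and
$$\sigma_P^2=\sum_i\frac{2\var_Pf_i}{s_i(r)},\qquad\tau_Q^2=\sum_i\frac{2\var_Qh_i}{s_i(r')}.$$
For the $j$th size, let $\zeta_{jQ}\ge0$ be the common value of $\operatorname{ess\,sup}g_i-Qg_i$.

Let $\mathcal W$ be the set of vectors of $J$ positive integers with sum at most $2J$. It has at most $4^J$ elements. For $w\in\mathcal W$ define
$$\Psi^w=\sum_i(Q-P)f_i-1000\Big(\sigma_P+\tau_Q+\sum_j\frac{w_j}J\zeta_{jQ}+2\Big).$$
As functions of $(g,h)$, the terms $\sigma_P,\tau_Q,\zeta_{jQ}$ are suprema of weak-$*$ continuous linear forms. So $\Psi^w$ is concave and upper semicontinuous in $(g,h)$. It is convex in $(P,Q)$, since $\sigma_P$ and $\tau_Q$ are concave and $\zeta_{jQ}$ is affine.

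Fix $(P,Q)\in\cP_0\times\cP_1$. With $0/0=0$, take
$$h_i=\frac{\varphi_i^{r'}(u)}u,\qquad g_i=\frac{\min\{\varphi_i^r(u),|u|\}}u+\eta_i\frac{\varphi_i^r(u)}u\mathbf 1_{\{u<-\gamma_i\}},$$
where $\gamma_i=G_i/2$, which is positive as $P\ne Q$. In case (i), $\eta_i=0$. In case (ii), $\eta_i=\gamma_i/\int_{u<-\gamma_i}\varphi_i^r(u)\,d\mu$, which is at most $1$ by the definition of $G_i$. This family is admissible. By Step~1,
$$T:=\sum_i\int uf_i\,d\mu\ge\frac{C_bL}{8K},\qquad\sum_i(Q-P)f_i=2T.$$
The functions $f_i,g_i,h_i$ have the sign of $u$, with $|f_i|\le3s_i(r)|u|$ and $|h_i|\le s_i(r')|u|$. As $P,Q\le2\mu$, we get $\sigma_P^2\le12T$ and $\tau_Q^2\le4T$. The first term of $g_i$ lies in $[-1,1]$. The second is nonpositive, and its $Q$-integral is at least
$$-\frac{\eta_i}{\gamma_i}\int_{u<-\gamma_i}\varphi_i^r(u)\,d\mu\ge-1.$$
So $\zeta_{jQ}\le3$, and $\Psi^w\ge2T-1000(6\sqrt T+8)\ge0$ if $C_b$ is large enough.

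By the minimax theorem, for each $w$ there is one family $(g,h)$ with $\Psi^w\ge0$ on all of $\cP_0\times\cP_1$. Hence there is a threshold $t$ such that, for all $P\in\cP_0$ and $Q\in\cP_1$,
\begin{gather}
\sum_iPf_i+1000(\sigma_P+1)\le t,\label{ea4}\\
V_Q:=\sum_iQf_i-t-1000\tau_Q\ge1000\Big(\sum_j\frac{w_j}J\zeta_{jQ}+1\Big).\label{ea5}
\end{gather}
We mark the quantities attached to this triple $(g,h,t)$ by a superscript $w$.

\emph{Step 3: a small family of scores.} We construct a set $\cF$ of triples, with $\#\cF\le e^{C_1L}$, all of which satisfy \eqref{ea4}. Moreover, for each $Q\in\cP_1$, at least one of them will satisfy
\begin{equation}\label{ea6}
V_Q>2\max_j\zeta_{jQ}.
\end{equation}
In case (i) we have $\zeta_{jQ}\le2$, so any single triple from Step~2 will do.

In case (ii), fix $Q$ and put $v^w=(1000\,\zeta_{jQ}^w/V_Q^w)_{j\le J}$. For a probability vector $y$, the vector $w=(\lfloor Jy_j\rfloor+1)_j$ belongs to $\mathcal W$, and $\langle y,v^w\rangle\le1$ by \eqref{ea5}. By the finite minimax theorem, some convex combination $\sum p_wv^w$ has all its coordinates at most $1$. By Carath\'eodory's theorem, $J+1$ terms suffice.

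Drop the terms with $p_w<1/(2J+2)$. For the others, round $p_w/V_Q^w$ down to a power of two $c_w$. Then
$$1000\sum_wc_w\zeta_{jQ}^w\le1\quad\text{for all }j,\qquad\sum_wc_wV_Q^w\ge\tfrac14.$$
Average the triples with weights proportional to $c_w$. Since $\sigma_P$ and $\zeta_{jQ}$ are convex and $V_Q$ is concave in the triple, the average satisfies \eqref{ea4} and \eqref{ea6}.

As $1\le V_Q^w\le6N$, each $c_w$ is a power of two between $1/(24(J+1)N)$ and $1$. So, as $Q$ varies, at most $(4^JO(\log N))^{J+1}$ different averages occur. This is at most $e^{C_1(\log N)^2}\le e^{C_1L}$ for an absolute constant $C_1$. Let $\cF$ be the set of these averages.

\emph{Step 4: the test.} Fix a triple in $\cF$. In each group compute
$$S=\sum_i\frac1{m_i}\sum_{j=1}^{m_i}f_i(Z_{ij}).$$
Arrange the groups in $K'$ pairs. For a pair with values $S,S'$ put $U=S+11|S-S'|$. The triple \emph{passes} if $U\le t-12$ for at least $0.95K'$ pairs. The test equals $0$ if and only if every triple in $\cF$ passes.

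Replacing one entry changes one of the sums $S$ by at most $6L/k$. So for any $Z\in\cV_k(X)$, all but at most $6L\le0.01K'$ pairs have $|U(Z)-U(X)|\le12$. It remains to study $U$ on the clean sample.

Under a law in $\cM(P,r)$ with $P\in\cP_0$, each $S$ has mean $\sum_iPf_i$ and variance at most $\sum_i(1/m_i+r)\var_Pf_i\le\sigma_P^2$. With probability at least $0.995$, both $S$ and $S'$ are within $20\sigma_P$ of their mean, and then $U\le t-1000$ by \eqref{ea4}. By Hoeffding's inequality this occurs for at least $0.96K'$ pairs, except with probability $e^{-K'/600}$. A union bound over $\cF$ proves the claim for $\cP_0$.

Under a law in $\cM(Q,r')$ with $Q\in\cP_1$, take a triple satisfying \eqref{ea6}. We claim that $\p(U\le t)\le0.9$ for every pair. Otherwise, by independence, there is $y$ with $\p(S+11|S-y|\le t)>0.9$. On this event $10|S-y|\le t-y$.

Write $S=S_g+S_h$ according to $f_i=g_i+h_i$. Since $\var S_h\le\tau_Q^2$,
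$$\p\Big(|S_g-(y-\esp S_h)|\le\frac{t-y}{10}+10\tau_Q\Big)\ge0.89.$$
Apply Lemma~\ref{la1} to the cluster averages of the $g_i$. It gives
$$\sum_iQf_i=\esp S\le t+100\tau_Q+2\max_j\zeta_{jQ},$$
which contradicts \eqref{ea6}. This proves the claim. By Hoeffding's inequality, fewer than $0.94K'$ pairs have $U(X)\le t$, except with probability $e^{-K'/600}\le e^{-bL}$. On that event the triple fails for every $Z\in\cV_k(X)$, and the test equals $1$.

\begin{thebibliography}{99}
\bibitem[Aliakbarpour et~al.(2026)]{ABLY26} Aliakbarpour, M., Braverman, V., Liu, Y., Yin, J., 2026. High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches. arXiv:2602.20698.
\bibitem[Bahadur and Savage(1956)]{BS56} Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115--1122.
\bibitem[Birg\'e(1983)]{Bi83} Birg\'e, L., 1983. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 181--237.
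\bibitem[Cai and Low(2005)]{CL05} Cai, T.T., Low, M.G., 2005. On adaptive estimation of linear functionals. Ann. Statist. 33, 2311--2343.
\bibitem[Chaudhuri et~al.(2025)]{CLC25} Chaudhuri, S., Li, J., Courtade, T.A., 2025. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.
\bibitem[Cummings et~al.(2023)]{CFMT23} Cummings, R., Feldman, V., McMillan, A., Talwar, K., 2023. Mean estimation with user-level privacy under data heterogeneity. arXiv:2307.15835.
\bibitem[Donoho and Liu(1991)]{DL91} Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633--667.
\bibitem[El~Asri et~al.(2014)]{EBG14} El Asri, M., Blanke, D., Gabriel, E., 2014. Weighted M-estimators for multivariate clustered data: theory and simulation results. arXiv:1412.5136.
\bibitem[Fan(1953)]{Fa53} Fan, K., 1953. Minimax theorems. Proc. Nat. Acad. Sci. USA 39, 42--47.
\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ74} Hoffmann-J{\o}rgensen, J., 1974. Sums of independent Banach space valued random variables. Studia Math. 52, 159--186.
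\bibitem[Huber(1964)]{Hu64} Huber, P.J., 1964. Robust estimation of a location parameter. Ann. Math. Statist. 35, 73--101.
\bibitem[Huber(1965)]{Hu65} Huber, P.J., 1965. A robust version of the probability ratio test. Ann. Math. Statist. 36, 1753--1758.
\bibitem[Jain et~al.(2022)]{JOR22} Jain, A., Orlitsky, A., Ravindrakumar, V., 2022. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.
\bibitem[Juditsky and Nemirovski(2009)]{JN09} Juditsky, A.B., Nemirovski, A.S., 2009. Nonparametric estimation by convex programming. Ann. Statist. 37, 2278--2300.
\bibitem[Le~Cam(1973)]{LC73} Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 38--53.
\bibitem[Lepski(1990)]{Le90} Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454--466.
\bibitem[Liu and Gao(2017)]{LG17} Liu, H., Gao, C., 2017. Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.
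\bibitem[Nevalainen et~al.(2007)]{NLO07} Nevalainen, J., Larocque, D., Oja, H., 2007. A weighted spatial median for clustered data. Stat. Methods Appl. 15, 355--379.
\bibitem[Polyanskiy and Wu(2019)]{PW19} Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Vallinayagam et~al.(2026)]{VPJ26} Vallinayagam, S., Pensia, A., Jog, V., 2026. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.
\end{thebibliography}

\end{document}
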